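# Block coordinate descent with time perturbation: which local minimizers survive, and with how many workers

Claude

*Autonomous unpublished manuscript*

**Abstract:** In asynchronous block coordinate descent with time perturbation (ATP), each worker waits for a random time before it overwrites a block. This device has been reported to drive the iterates away from poor local minimizers. We ask which minimizers survive it. For exponential waiting times, we give an exact mean-square stability criterion for any number of workers. With many workers and scalar blocks, the deciding quantity is the spectral radius of the entrywise square of the local iteration matrix. We prove a zero–one law between convergence and escape as this radius crosses one. On quadratics with $n$ variables, unit diagonal, and largest Hessian column norm $L$, linear speedup holds, up to a logarithm, with order $n/L^2$ workers. This order is sharp, and it is the square of the known limit for adversarial schedules. We also show that, as a logarithmic barrier vanishes, $p$ active constraints can make $p+3$ workers unstable, however large $n$ is.

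**Key words:** Asynchronous block coordinate descent; Time perturbation; Mean-square stability; Escape from local minimizers; Linear speedup

## 1 Introduction

Sparse regression with concave penalties and side constraints is a typical instance of the problem

$$\min_{x\in\mathbb R^d}\ f(x_1,\dots,x_n)+\sum_{i=1}^n r_i(x_i)\quad\text{s.t.}\quad Ax\le b,\tag{1}$$

where $f$ is smooth and the $r_i$ may be nonconvex and nonsmooth. Liu R et al. (2019) proposed ATP for this problem. The constraints are replaced by a logarithmic barrier. Each of $P$ workers reads the iterate, computes a proximal update of a random block, waits for a random time, and then overwrites that block.

In their experiments, ATP scaled well and reached much lower objective values than the serial method. They attributed the gain to escape from saddle points and local optima. The waiting time, however, does not appear in their proofs.

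Time perturbation injects no noise at a fixed point. It can therefore expel nearby iterates from a strict local minimizer only by changing the stability of that minimizer. This raises the question studied here: *which local minimizers remain stable under time perturbation, and for how many workers?*

Let $H$ be the Hessian at the minimizer, normalized by the step sizes, and let $B=I-H$. For exponential waiting times, our contributions are as follows, stated here for scalar blocks:

1. We give an exact stability criterion for every $H$ and $P$ (Theorem 1). It yields an explicit rational function $\varphi$ such that a positive diagonal of $\varphi(H)$ is sufficient for stability and a positive trace is necessary.

2. For large $P$, the threshold is $\rho(B\circ B)=1$, where $\rho$ is the spectral radius and $\circ$ is the entrywise product. For the nonlinear iteration, convergence below this threshold and escape above it occur with probability tending to one (Theorem 2).

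3. If $H$ has unit diagonal and largest column norm $L$, order $n/L^2$ workers need the serial number of updates, up to a logarithm. If $L^2\le2$, any number of workers is stable (Theorem 3 and Corollary 1).

4. We exhibit quadratics on which the unperturbed schedule diverges with order $\sqrt n$ workers, while the perturbed one converges for every $P$. We also show that the barrier can limit the number of workers to about the number of active constraints (Section 6).

## 2 Related work

Chazan and Miranker (1969) proved that a linear overwriting iteration converges under all admissible delays if and only if $\rho(|B|)<1$. The closest work to ours is that of Wu X et al. (2023). They studied the same iteration with uniformly random blocks and proved convergence under delay-free conditions, which in our linear setting amount to $\rho(B)<1$. For symmetric $B$,

$$\rho(B\circ B)\le\rho(B)^2\le\rho(|B|)^2,$$

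and the first gap can be a factor of order $n$. Our results thus cover strongly expansive update maps, and they come with converses.

For incremental updates, Liu J et al. (2015) and Cheung et al. (2018a) established linear speedup with order $\sqrt n/L$ overlapping updates. Cheung et al. (2018b) showed that this is tight for adversarial schedules with inconsistent reads. With consistent reads and delays independent of the blocks, Avron et al. (2015) reached order $n/\|H\|_\infty$ on quadratics. Liu J et al. (2014) reached order $n/\|H\|$ for the Kaczmarz method, matching the synchronous bound of Bradley et al. (2011). Further sufficient conditions are given by Carson and Ma (2026) and Coleman (2026). With unit diagonal,

$$\sqrt n/L\le n/\|H\|\le n/L^2 .$$

To our knowledge, no earlier result for these methods reaches the last quantity. Our gain comes from using the law of the delays, whereas the cited bounds allow arbitrary bounded delays.

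Mitliagkas et al. (2016) observed that exponential work times act like momentum on the mean iterate. Wolfson-Pou and Chow (2019) showed that asynchronous Jacobi iterations can converge when synchronous ones do not. Escape from saddle points is treated by Bornstein et al. (2022) and Chen et al. (2025), and is not our subject.

Several of our tools are borrowed. Second moments were used for stochastic delays by Beidas and Papavassilopoulos (1993). Reducing mean-square stability to an operator on noise covariances is familiar in control (Bamieh and Filo, 2020). The view that stability selects among minimizers appears in Wu L et al. (2018). Lemma 4 uses the perturbed test function method (Kushner, 1984).

## 3 Problem formulation

Fix the barrier parameter $\mu$ and the proximal parameters $h_i>0$. Put

$$\Psi(x)=f(x)-\mu\sum_j\log(b-Ax)_j,\qquad \Phi=\Psi+\sum_i r_i .$$

A worker that has read $y$ and chosen block $i$ computes

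$$T_i(y)=\operatorname{prox}_{r_i/h_i}\big(y_i-\nabla_i\Psi(y)/h_i\big).\tag{2}$$

We consider a strictly feasible local minimizer $x^*$ of $\Phi$ under the following assumptions.

**Assumption 1** Near $x^*$, the function $f$ is $C^2$ and the map $T=(T_1,\dots,T_n)$ is single-valued and continuous. Moreover, $T(x^*)=x^*$.

**Assumption 2** Each block is either *free* or *pinned*. For a free block, $r_i$ is $C^2$ near $x_i^*$ and $D_i=h_iI+\nabla^2r_i(x_i^*)\succ0$. For a pinned block, $T_i$ is constant near $x^*$, and we set $D_i=I$.

**Assumption 3** The Hessian of $\Phi$ at $x^*$ with respect to the free blocks is positive definite.

For example, take the smoothly clipped absolute deviation (SCAD) penalty, with $h_i$ exceeding its concavity. A nonzero coefficient away from the knots is free. A zero coefficient satisfying strict complementarity is pinned.

Let $D=\operatorname{diag}(D_i)$. From now on we use the coordinates $D^{1/2}(x-x^*)$, so the minimizer is the origin. Let $H$ be the direct sum of $D^{-1/2}\nabla^2\Phi(x^*)D^{-1/2}$ on the free blocks and the identity on the pinned blocks. Put

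$$B=I-H,\qquad \lambda_0=\min\{1,\lambda_{\min}(H)\}>0 .$$

The implicit function theorem, applied to the optimality condition of (2), gives

$$T(y)=By+B'y+o(\|y\|),\tag{3}$$

where $B'$ maps pinned variables to free variables. If $\Phi$ is an unconstrained quadratic with $r_i=0$, then $T(y)=By$ everywhere. For a free scalar block, $H_{ii}\le1$ means $h_i\ge\nabla^2_{ii}\Psi(x^*)$. Equality corresponds to exact line search on the local quadratic model.

Let $E_i$ be the orthogonal projection onto block $i$, and let $\mathcal D(M)=\sum_iE_iME_i$. Let $\mathbb D$ be the space of symmetric block-diagonal matrices, with the trace inner product.

**Definition 1** Let $\mathcal B(\Lambda)=\mathcal D(B\Lambda B)$ for $\Lambda\in\mathbb D$, and let $\chi$ be the spectral radius of $\mathcal B$. For scalar blocks, $\chi=\rho(B\circ B)$.

We use the Perron–Frobenius theorem in the following form (Berman and Plemmons, 1994). If a linear map on a finite-dimensional space preserves a proper cone, then its spectral radius is an eigenvalue with an eigenvector in that cone. In particular, $\chi$ is the largest eigenvalue of the self-adjoint map $\mathcal B$. Clearly $\chi\le\|B\|^2$.

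## 4 Asynchronous block coordinate descent with exponential time perturbation

Let $n\ge2$, $P\ge2$, and $\tau=P-1$. Algorithms 1 and 2 describe the inner loop of ATP with fixed proximal parameters and consistent reads.

**Algorithm 1** Server

```
1: Send x^0 to all workers
2: for k = 0, 1, 2, ... do
3:    Receive the next pair (i, value) and overwrite block i
4:    Return the new iterate x^{k+1} to the sender
5: end for
```

**Algorithm 2** Worker

```
1: loop
2:    Receive a copy y and draw a block i uniformly at random
3:    Compute T_i(y), wait, and send (i, T_i(y))
4: end loop
```

### 4.1 Time perturbation

We assume that the times from read to write are independent exponential variables with a common mean, independent of the block choices. By memorylessness, the next writer is uniform among the workers. Its block has had no effect before the write, so it may be drawn at that moment.

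One worker always holds the current iterate. The state is therefore $z=(y_0,y_1,\dots,y_\tau)$ with $y_0=x$. At each step, $w\in\{0,\dots,\tau\}$ and $i\in\{1,\dots,n\}$ are drawn independently and uniformly, and

$$x^+=x+E_i\big(T(y_w)-x\big),\qquad y_w^+=x\ \text{ if }w\ge1.\tag{4}$$

The second rule records that the previously up-to-date worker takes over slot $w$.

### 4.2 Stability criterion

The *linearized iteration* is (4) with $T(y)=By$. It has the form $z^+=\Omega z$, with independent identically distributed matrices $\Omega$.

**Definition 2** Let $\rho_P(H)$ be the spectral radius of $\mathcal T(Z)=\mathbb E[\Omega Z\Omega^{\mathrm T}]$ on symmetric matrices. The minimizer is *stable* if $\rho_P(H)<1$, and *unstable* otherwise.

Stability means that $\mathbb E\|z^k\|^2\to0$ from every initial state. It is enough to test the starts $(x^0,\dots,x^0)$ used by Algorithm 1. Indeed, the states with this convergence property form a subspace that is invariant under every possible step. If it contains those starts, steps with $w=0$ show that it contains every $(E_iHx^0,0,\dots,0)$, hence every $(v,0,\dots,0)$. Steps with $w\ge1$ then give all states.

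## 5 Analyses of convergence and iteration complexity

### 5.1 Convergence analysis

Call a symmetric matrix $Z=(Z_{ww'})_{w,w'=0}^{\tau}$ *exchangeable* if it is invariant under permutations of the slots $1,\dots,\tau$. Such a matrix is determined by

$$X=Z_{00},\quad U=Z_{01},\quad Y=Z_{11},\quad W=Z_{12},$$

of which $X$, $Y$, and $W$ are symmetric. If $\tau=1$, then $W$ is a dummy variable that affects none of the others.

The map $\mathcal T$ preserves positive semidefiniteness and commutes with these permutations. By averaging, $\rho_P(H)$ has an exchangeable eigenvector $Z\succeq0$. We first compute the action of $\mathcal T$ on exchangeable matrices.

**Lemma 1** Let $Z$ be exchangeable, and let dots denote the blocks of $P(\mathcal TZ-Z)$. Then

$$\begin{aligned}
n\dot X&=BX+XB+\tau(BU^{\mathrm T}+UB)-2PX+\Lambda(Z),\\
n\dot U&=(n-1)X-(n+\tau)U+B\big(U+U^{\mathrm T}+(\tau-1)W\big),\\
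\dot W&=U+U^{\mathrm T}-2W,\qquad \dot Y=X-Y,
\end{aligned}\tag{5}$$

where $\Lambda(Z)\in\mathbb D$ is linear in $Z$ and is positive semidefinite whenever $Z$ is. In addition,

$$n\mathcal D(\dot X)=\mathcal D(BXB+\tau BYB-PX).\tag{6}$$

**Proof** By linearity, take $Z=\mathbb E[zz^{\mathrm T}]$, and put $u_w=By_w-x$. Averaged over $i$, the increment $E_iu_w$ has mean $u_w/n$ and second moment $\mathcal D(u_wu_w^{\mathrm T})/n$. Since

$$\sum_w\mathbb E[u_wx^{\mathrm T}]=BX+\tau BU^{\mathrm T}-PX,$$

the first equation holds with $\Lambda(Z)=\sum_w\mathcal D(\mathbb E[u_wu_w^{\mathrm T}])$.

The expected change in $xy_1^{\mathrm T}$ is $(BU-U)/n$ for $w=0$. It is $X-U+(BU^{\mathrm T}-X)/n$ for $w=1$, and $(BW-U)/n$ for each $w\ge2$. Summing gives the second equation. The equations for $W$ and $Y$ follow from $y_w^+=x$. Finally, (6) holds because each block of $x$ is replaced, with probability $1/n$, by the corresponding block of $By_w$. ∎

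We next solve these equations in an eigenbasis of $H$. For $\lambda,\lambda'>0$, write $\beta=1-\lambda$, $\beta'=1-\lambda'$, and $\sigma=\beta+\beta'$. With $R=n(1+s)+\tau$ and $\gamma=(P+s)/(2+s)$, define

$$\begin{aligned}
\Delta_s(\lambda,\lambda')&=ns+2P-\sigma-\tau(n-1)\,\frac{\sigma-\gamma(\beta-\beta')^2/R}{R-\gamma\sigma},\\
N_s(\lambda,\lambda')&=ns+P-\frac{P+s}{1+s}\,\beta\beta',\qquad m_s=N_s/\Delta_s .
\end{aligned}\tag{7}$$

For $s\ge0$ we have $\sigma<2$ and $\gamma\le P/2$. Hence $R-\gamma\sigma>n-1$ and $\Delta_s>ns+2P-2-2\tau\ge0$.

Write $H=\sum_{j=1}^d\lambda_j\Pi_j$, with rank-one orthogonal projections $\Pi_j$. Define a self-adjoint map on $\mathbb D$ by

$$\mathcal M_s(\Lambda)=\mathcal D\Big(\sum_{j,l}m_s(\lambda_j,\lambda_l)\,\Pi_j\Lambda\Pi_l\Big).$$

**Lemma 2** Let $s\ge0$. If $\rho_P(H)=1+s/P$, then $\mathcal M_s(\Lambda)=0$ for some nonzero $\Lambda\succeq0$. Conversely, if $\mathcal M_s$ is singular, then $1+s/P$ is an eigenvalue of $\mathcal T$.

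**Proof** Take an exchangeable eigenvector $Z\succeq0$. Each dot in (5) is then multiplication by $s$. With $S=U+U^{\mathrm T}$, we get

$$Y=\frac X{1+s},\qquad W=\frac S{2+s},\qquad RU=(n-1)X+\gamma BS.\tag{8}$$

Take entry $(j,l)$ in the eigenbasis, with $\lambda=\lambda_j$ and $\lambda'=\lambda_l$. Adding the last equation to its transpose gives

$$(R-\gamma\sigma)S_{jl}=2(n-1)X_{jl}.\tag{9}$$

Using $4\beta\beta'=\sigma^2-(\beta-\beta')^2$, we obtain

$$(BU^{\mathrm T}+UB)_{jl}=\frac{(n-1)\sigma X_{jl}+2\gamma\beta\beta'S_{jl}}R=(n-1)\frac{\sigma-\gamma(\beta-\beta')^2/R}{R-\gamma\sigma}X_{jl}.$$

With $\Lambda=\Lambda(Z)$, the first equation of (5) becomes

$$\Delta_s(\lambda_j,\lambda_l)X_{jl}=\Lambda_{jl}.\tag{10}$$

Thus $\Lambda\ne0$, since otherwise $Z=0$. Substituting (8) and (10) into (6) gives $\mathcal M_s(\Lambda)=0$.

Conversely, let $\Lambda\neq0$ lie in the kernel of $\mathcal M_s$, and define $Z\ne0$ by (8)–(10). Then (5) holds with dots replaced by multiplication by $s$ and with $\Lambda$ in place of $\Lambda(Z)$. Subtracting from the true first equation gives $n(\dot X-sX)=\Lambda(Z)-\Lambda$. By (6) and $\mathcal M_s(\Lambda)=0$, the left side has zero block diagonal. The right side is block diagonal, so both vanish. ∎

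Write $m_s(\lambda)=m_s(\lambda,\lambda)$ and $\nu=n+P-2$. At $s=0$ and $\lambda'=\lambda$, direct substitution gives

$$R-\gamma\sigma=n-1+P\lambda,\qquad \Delta_0=\frac{2P\lambda(\nu+\lambda)}{n-1+P\lambda},\qquad N_0=P\lambda(2-\lambda).\tag{11}$$

Hence $2m_0(\lambda)=\varphi(\lambda)$, where

$$\varphi(\lambda)=\frac{(2-\lambda)(n-1+P\lambda)}{n+P-2+\lambda}=2-\lambda-\tau\,\frac{(\lambda-1)(\lambda-2)}{\nu+\lambda}.\tag{12}$$

This function is an affine function minus $\tau(\nu+1)(\nu+2)/(\nu+\lambda)$. It is therefore concave on $[0,\infty)$, and $\varphi(0)>0$.

**Theorem 1** The minimizer is stable if and only if $\mathcal M_s$ is positive definite for all $s\ge0$. In particular:

(a) If $\mathcal D(\varphi(H))\succ0$, it is stable.

(b) If $\operatorname{tr}\varphi(H)\le0$, it is unstable.

(c) For fixed $H$ and all sufficiently large $P$, it is stable if $\chi<1$ and unstable if $\chi>1$.

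**Proof** By Lemma 2, stability is equivalent to nonsingularity of $\mathcal M_s$ for all $s\ge0$. These maps are self-adjoint, are continuous in $s$, and tend to the identity as $s\to\infty$. This proves the criterion. Part (b) follows from $\langle I,\mathcal M_0(I)\rangle=\operatorname{tr}\varphi(H)/2$.

For (a), replace $H$ by $tH$ with $0<t\le1$. Concavity gives $\varphi(tH)\succeq t\varphi(H)+(1-t)\varphi(0)I$, so $\mathcal D(\varphi(tH))\succ0$. If $\rho_P(tH)=1$, Lemma 2 supplies a nonzero $\Lambda\succeq0$ with

$$0=2\langle I,\mathcal M_0(\Lambda)\rangle=\langle\mathcal D(\varphi(tH)),\Lambda\rangle>0,$$

which is impossible. For small $t$ we have $\|I-tH\|<1$. Then all values of $N_s$ are positive, and the criterion gives $\rho_P(tH)<1$. Continuity of the spectral radius yields $\rho_P(H)<1$.

For (c), note that $R-\gamma\sigma\ge P\lambda_0$ and $\gamma/R\le1/2$. Thus $\Delta_s=ns+2P+O(1)$ as $P\to\infty$, uniformly in $s\ge0$. Consequently,

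$$\frac{ns+2P}{ns+P}\,\mathcal M_s=\mathrm{Id}-\frac{P+s}{(1+s)(ns+P)}\,\mathcal B+O(1/P).$$

The coefficient of $\mathcal B$ lies in $(0,1]$ and equals $1$ at $s=0$. Both claims follow. ∎

For scalar blocks, (a) and (b) are complementary whenever $\varphi(H)$ has constant diagonal, as it does for circulant $H$. We now pass to the nonlinear iteration, beginning with fixed $P$.

**Lemma 3** Suppose $\rho_P(H)<\bar\rho<1$. There is $C$ such that, for all small $r>0$, iteration (4) satisfies

$$\operatorname{Prob}\big(\|x^k\|^2\le r^2\bar\rho^{\,k}\text{ for all }k\big)\ge1-C\|x^0\|^2/r^2 .$$

**Proof** Fix $\rho'\in(\rho_P(H),\bar\rho)$. Let $V(z)=\sum_k\rho'^{-k}\mathbb E\|z^k\|^2$, computed for the linearized iteration started at $z$. This quadratic form satisfies $V(z)\ge\|z\|^2$ and $\mathbb EV(\Omega z)\le\rho'V(z)$.

Stretching the pinned coordinates by a large constant makes $B'$ in (3) arbitrarily small and leaves $B$ unchanged. After this change, the true step satisfies $\mathbb EV(z^+)\le\bar\rho V(z)$ whenever $V(z)\le r^2$. Stop $\bar\rho^{-k}V(z^k)$ when it first exceeds $r^2$, and apply the maximal inequality for nonnegative supermartingales. ∎

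Mean-square instability alone does not imply escape, since it can be caused by rare trajectories. To obtain a probabilistic dichotomy, we construct a test function whose estimates are uniform in $P$.

For the rest of this subsection, $x^0$ vanishes on the pinned blocks. These blocks then never move. We delete their variables and treat writes to them as idle steps, so that $T(x)=Bx+o(\|x\|)$.

Label the workers $w=1,\dots,P$, and let $v_w$ be the image under $T$ of the copy held by worker $w$. One step is

$$x^+=x+E_i(v_w-x),\qquad v_w^+=T(x^+).$$

Let $\bar v$ and $\Gamma$ be the empirical mean and covariance of the $v_w$, and put

$$Q=\frac1P\sum_w\|v_w\|^2=\operatorname{tr}\Gamma+\|\bar v\|^2,\qquad q=\|x\|^2+\|\bar v\|^2+\|v_w\|^2,$$

where $w$ in $q$ is the writer. One-step expectations are conditional on the current state. Positive constants $c,C$ do not depend on $P$. We will use

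$$\mathbb E\|x^+\|^2-\|x\|^2=(Q-\|x\|^2)/n.\tag{13}$$

**Lemma 4** Fix a positive definite $\Lambda\in\mathbb D$ and $a>0$, and let $V_1=\operatorname{tr}(\Lambda\Gamma)+a\,\bar v^{\mathrm T}H\bar v$. There is a quadratic form $V_2$ in $(x,\bar v)$, independent of $P$, with $V_2\ge-C\|\bar v\|(\|x\|+\|\bar v\|)$ and the following property. While all iterates so far have norm at most $r$, the function $V_*=PV_1+V_2$ satisfies $|V_*^+-V_*|\le Cq$ and

$$\mathbb EV_*^+-V_*=\operatorname{tr}\big((\mathcal B(\Lambda)-\Lambda)\Gamma\big)+\bar v^{\mathrm T}H(\Lambda-2aI)H\bar v+o(1)(Q+\|x\|^2).\tag{14}$$

Here $r$ is small, and $o(1)$ tends to zero uniformly as $r\to0$ and $P\to\infty$.

**Proof** Put $M=\Lambda-aH$ and $K=\mathcal B(\Lambda)$. Let $e=x-\bar v$ and $e'=x^+-\bar v$, and define

$$g_1(e)=2\bar v^{\mathrm T}(B\Lambda B-MB)e+e^{\mathrm T}Ke,\qquad g_2(e)=e^{\mathrm T}(B\Lambda B-K)e,$$

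$$V_2=(n-1)g_1(e)+(n/2-1)g_2(e).$$

The part of $V_2$ that is quadratic in $e$ has matrix $(n/2)K+(n/2-1)B\Lambda B\succeq0$. This gives the lower bound.

We have $V_1=\frac1P\sum_wv_w^{\mathrm T}\Lambda v_w-\bar v^{\mathrm T}M\bar v$. In one step, $v_w$ becomes $B(\bar v+e')+o(1)\sqrt q$, and $\bar v$ changes by $O(\sqrt q/P)$. Up to errors $o(1)q$, therefore,

$$\begin{aligned}
P(V_1^+-V_1)&=\bar v^{\mathrm T}(B\Lambda B-2MB)\bar v+g_1(e')+g_2(e')-v_w^{\mathrm T}\Lambda v_w+2\bar v^{\mathrm T}Mv_w,\\
V_2^+&=(n-1)g_1(e')+(n/2-1)g_2(e').
\end{aligned}$$

These formulas give the bound on the increment.

The vector $e'$ is obtained from $e$ by replacing a random block with the corresponding block of $v_w-\bar v$, which has mean zero. Since $K$ is block diagonal and $B\Lambda B-K$ has zero diagonal blocks,

$$\mathbb Eg_1(e')=(1-1/n)g_1(e)+\operatorname{tr}(K\Gamma)/n,\qquad \mathbb Eg_2(e')=(1-2/n)g_2(e).$$

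Hence $\mathbb E[ng_1(e')+(n/2)g_2(e')]-V_2=\operatorname{tr}(K\Gamma)$. The remaining terms have expectation

$$-\operatorname{tr}(\Lambda\Gamma)+\bar v^{\mathrm T}(B\Lambda B-\Lambda+2MH)\bar v.$$

Substituting $B=I-H$ gives (14). ∎

We can now answer the question of Section 1 for the nonlinear method.

**Theorem 2** Fix a unit vector $\hat x$ supported on the free blocks, and let $x^0=t\hat x$. In each case below there are $r,c,C>0$ such that the conclusion holds for all sufficiently large $P$ and all $0<t\le r$.

(a) If $\chi<1$, then with probability at least $1-CPt^2$ we have $\|x^k\|^2\le r^2(1-c/P)^k$ for all $k$.

(b) Suppose $\chi>1$, the blocks are scalar, $H_{ii}\le1$ for all $i$, the free part of $H$ is irreducible, and $B\hat x\ne0$. Then with probability at least $1-C\log(P/t)/P$, the iterate leaves the ball of radius $r$ within $CP\log(P/t)$ writes.

For instance, take $t=1/P$ and let $P\to\infty$. The probability of converging without leaving the ball tends to one in case (a) and to zero in case (b).

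**Proof** (a) Take $\Lambda=\sum_{k\ge0}\mathcal B^k(I)$, so that $\mathcal B(\Lambda)-\Lambda=-I$. Choose $a$ with $H(2aI-\Lambda)H\succeq I$, and put $V=V_*+(n/2)\|x\|^2$. For large $P$, $V$ lies between two positive constant multiples of $PQ+\|x\|^2$. For small $r$ and large $P$, (13) and (14) give

$$\mathbb EV^+-V\le-(Q+\|x\|^2)/4\le-cV/P$$

until the iterate leaves the ball. Initially $V\le CPt^2$. The maximal inequality for the stopped supermartingale $(1-c/P)^{-k}V$ proves the claim.

(b) We show that a quadratic energy $V$ grows, and that it stays spread over many workers, so that its fluctuations are small.

*Step 1: growth.* Put $\psi=\chi-1$. By irreducibility, there is $\Lambda=\operatorname{diag}(\ell_i)\succ0$ with $\mathcal B(\Lambda)=\chi\Lambda$. Choose $a$ so small that $H(\Lambda-2aI)H\succeq\psi aH$. The main terms in (14) are then at least $\psi V_1$, and $V_1\ge cQ$. Put $V=V_*-a'\|x\|^2$ with a small constant $a'>0$. For small $r$ and large $P$, (13) and (14) give

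$$\mathbb EV^+-V\ge0.9\psi V_1+c\|x\|^2,\qquad |V^+-V|\le Cq.\tag{15}$$

*Step 2: fourth moments.* Let $g_3(x)=\sum_i\ell_ix_i^4$ and $g_4(x)=\sum_{i\ne j}x_i^2x_j^2$. Since $H\succ0$ and $H_{ii}\le1$, every $|B_{ij}|\le1$. Thus $\sum_i\ell_iB_{ij}^4\le\chi\ell_j$.

Expand $g_3(Bx)$. Its pure fourth powers sum to at most $\chi g_3(x)$, and each mixed monomial has absolute value at most $\|x\|^2\sqrt{g_4(x)}$. With $\eta=\psi/10$, Young's inequality therefore gives a constant $C_1$ such that, near the origin,

$$g_3(T(x))\le(\chi+\eta)g_3(x)+C_1g_4(x).$$

Write $\bar g=\frac1P\sum_wg_3(v_w)$. Then

$$\mathbb Eg_3(x^+)=(1-1/n)g_3(x)+\bar g/n,\qquad \mathbb Eg_4(x^+)\le(1-2/n)g_4(x)+2Q\|x\|^2/n .$$

Define

$$S=P\bar g+\big((n-1)(\chi+\eta)+n\eta\big)g_3(x)+nC_1g_4(x).$$

Combining these relations gives

$$\begin{aligned}\mathbb ES^+-S&\le(\psi+2\eta)\bar g-\eta g_3(x)+3C_1Q\|x\|^2\\&\le1.2\psi S/P-c\|x\|^4+CQ^2.\end{aligned}\tag{16}$$

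The definitions also give $|S^+-S|\le Cq^2$, $q^2\le CS$, and $\mathbb Eq^2\le C(\|x\|^4+S/P)$.

*Step 3: two drift bounds.* Initially $V\ge cPt^2$ and $S/V^2\le C/P$, because $B\hat x\ne0$. Fix a small constant $\varepsilon$. Let $k_*$ be the first time at which $\|x\|>r$ or $S>\varepsilon^2V^2$.

Before $k_*$ we have $q\le C\varepsilon V$. Thus $u=(V^+-V)/V$ satisfies $|u|\le C\varepsilon$, and $V$ stays positive. Also $|V-PV_1|\le C\varepsilon V$. It follows that $Q\le CV/P$ and, by (15),

$$\mathbb Eu\ge0.8\psi/P+c\|x\|^2/V.\tag{17}$$

Expanding $(1+u)^{-2}$ and using (16) and (17), we find

$$\begin{aligned}
V^2\,\mathbb E\Big[\frac{S^+}{(V^+)^2}-\frac S{V^2}\Big]&\le\mathbb E\big[S^+-S-2Su+4Su^2+3|u|\,|S^+-S|\big]\\
&\le-0.4\psi S/P-c\|x\|^4+CQ^2+C\varepsilon\,\mathbb Eq^2\le CQ^2
\end{aligned}$$

for small $\varepsilon$. So $S/V^2$ has drift at most $C/P^2$.

Next, $\mathbb Eu^2\le C\varepsilon(\|x\|^2+Q)/V\le\mathbb Eu/4$. Since $(1+u)^{-1}\le1-u+2u^2$, we obtain

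$$\mathbb E[1/V^+]\le(1-0.4\psi/P)/V .$$

*Step 4: escape.* By the first drift bound and Markov's inequality, the probability of stopping by time $k$ with $S>\varepsilon^2V^2$ is at most $C(P+k)/P^2$. Before $k_*$ we have $V\le CP$, so the second drift bound gives

$$\operatorname{Prob}(k_*>k)\le Ct^{-2}e^{-0.4\psi k/P}.$$

Take $k$ to be a large constant multiple of $P\log(P/t)$. Outside these two events, the iterate has left the ball. ∎

### 5.2 Iteration complexity analysis

We now turn Theorem 1(a) into a rate. Let $\delta>0$ be the smallest eigenvalue of $\mathcal D(\varphi(H))$. Write $\varphi=(2-\lambda)\omega$, where

$$0<\omega=\frac{n-1+P\lambda}{\nu+\lambda}=1+\frac{\tau(\lambda-1)}{\nu+\lambda}\le\max\{1,\lambda\}.$$

In particular, $\delta\le2$. For $\lambda'=\lambda$, put $G_s=R-2\gamma\beta$. We first control (7) at small negative $s$.

**Lemma 5** Let $0\le\theta\le1/8$, $s=-\theta\lambda_0P/(n+P)$, and $\lambda\ge\lambda_0$. Then $G_s\ge1/2$, $\Delta_s(\lambda,\lambda)\ge\lambda_0$, and

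$$2m_s(\lambda)\ge(1+10\theta)\varphi(\lambda)-57\theta .$$

**Proof** We have $|s|\le\theta$ and $(n+P)|s|\le\theta P\lambda$. Also $2\gamma=P+e$ with $0\le e\le P|s|$. Since $G_s-G_0=ns-e+e\lambda$,

$$|G_s-G_0|\le\theta P\lambda\le\theta G_0 .$$

As $G_0\ge1$, this gives $G_s\ge1/2$.

Let $F_s=G_s\Delta_s=(ns+2\tau+2\lambda)G_s-2\tau(n-1)\beta$. By (11), $F_0=2P\lambda(\nu+\lambda)$. Using $\lambda_0G_0\le(n+P)\lambda$ and $\nu\ge\max\{n,\tau\}$, we get

$$|F_s-F_0|\le2(\tau+\lambda)\theta P\lambda+2n|s|G_0\le2\theta F_0 .$$

Thus $\kappa=\Delta_0/\Delta_s$ satisfies $|\kappa-1|\le4\theta$. Since $\Delta_0=2P\lambda/\omega\ge2P\lambda_0$, the bound on $\Delta_s$ follows.

Next, $\beta^2\le1+\lambda^2$ gives

$$N_0-N_s=n|s|+\frac{\tau\beta^2|s|}{1-|s|}\le\frac{\theta P\lambda(1+\lambda)}{1-\theta}.$$

Since $\kappa/(1-\theta)\le2$,

$$2m_s\ge\kappa\varphi-2\theta\omega(1+\lambda)\ge\varphi-\theta\omega(10+6\lambda).$$

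Finally, $\omega(10+6\lambda)+10\varphi=\omega(30-4\lambda)\le57$. ∎

**Theorem 3** Suppose $\delta>0$, and put

$$\bar\rho=1-\frac{\delta\lambda_0}{120(n+P)} .$$

Then $\rho_P(H)<\bar\rho$, so Lemma 3 applies with this rate. Moreover, for an absolute constant $C$, the linearized iteration satisfies

$$\mathbb E\|x^k\|^2\le\frac{(n+P)^C}{\delta\lambda_0^2}\,\bar\rho^{\,k}\,\|x^0\|^2\quad\text{for all }k.\tag{18}$$

**Proof** For $\theta\le\delta/120$, Lemma 5 gives

$$\mathcal D(m_s(H))\succeq(\delta/4)I.\tag{19}$$

By Theorem 1, $\rho_P(H)<1$. If $\rho_P(H)\ge\bar\rho$, then $\rho_P(H)=1+s/P$ for an $s$ to which (19) applies. Take an exchangeable eigenvector $Z\succeq0$ and put $\Lambda=\Lambda(Z)$. Since $G_s>0$, the diagonal case of (10) remains valid. The trace of (6) gives $\langle m_s(H),\Lambda\rangle=0$, so $\Lambda=0$ by (19). Then $\operatorname{tr}X=\operatorname{tr}Y=0$ and $Z=0$, a contradiction.

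Now let $s=P(\bar\rho-1)$ and

$$Z=\frac1P\sum_{k\ge0}\bar\rho^{-k-1}\,\mathbb E[z^k(z^k)^{\mathrm T}].$$

The series converges to an exchangeable matrix $Z\succeq0$. With $X^0=x^0(x^0)^{\mathrm T}$, its blocks satisfy $\dot X=sX-X^0$, and likewise for $U,Y,W$ with the same $X^0$. Eliminating as in Lemma 2 gives, in the eigenbasis,

$$\Delta_sX_{jj}=\Lambda(Z)_{jj}+J X^0_{jj},\qquad J=n+\frac{2\tau\beta}{G_s}\Big(n+\frac{(\tau-1)\beta}{2+s}\Big),\tag{20}$$

with all coefficients evaluated at $\lambda_j$. The trace of (6) reads

$$\sum_jN_sX_{jj}=\sum_j\Big(n+\frac{\tau\beta^2}{1+s}\Big)X^0_{jj}.$$

Together with (19), this yields

$$\frac\delta4\operatorname{tr}\Lambda(Z)\le\sum_j\Big(n+\frac{\tau\beta^2}{1+s}-m_sJ\Big)X^0_{jj}.\tag{21}$$

For a unit vector $v$ supported on one block, Jensen's inequality gives $0<v^{\mathrm T}\varphi(H)v\le\varphi(v^{\mathrm T}Hv)$, so $v^{\mathrm T}Hv<2$. Hence $\|H\|\le\sum_i\|E_iHE_i\|<2n$. It follows that $|\beta|$, $|J|$, and $|N_s|$ are bounded by a fixed power of $n+P$.

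Since $\Delta_s\ge\lambda_0$, (20) and (21) give $\operatorname{tr}X\le(n+P)^C\delta^{-1}\lambda_0^{-2}\|x^0\|^2$. Finally, $\mathbb E\|x^k\|^2\le P\bar\rho^{\,k}\operatorname{tr}X$. ∎

**Corollary 1** Suppose the blocks are scalar and $H$ has unit diagonal and largest column norm $L$. Then the minimizer is stable whenever

$$P(L^2-2)<n-1.\tag{22}$$

If $P\le(n-1)/(2L^2)$, the linearized iteration reaches $\mathbb E\|x^k\|^2\le\epsilon\|x^0\|^2$ within $O\big(\frac n{\lambda_0}\log\frac n{\lambda_0\epsilon}\big)$ writes.

**Proof** Considering $\lambda\le2$ and $\lambda\ge2$ separately in (12) gives

$$\varphi(\lambda)\ge\frac{(2-\lambda)(n-1+P\lambda)}{n+P}.$$

Hence $\varphi(H)_{ii}\ge\big(n-1-P(L^2-2)\big)/(n+P)$. This is positive under (22), and it is at least $1/2$ under the second condition. Apply Theorem 3. ∎

The serial method needs order $(n/\lambda_0)\log(1/\epsilon)$ updates in the worst case, since its mean evolves by $I-H/n$. In our model, $P$ workers write $P$ times as often as one worker. Corollary 1 therefore gives linear speedup, up to the logarithmic factor.

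## 6 Examples

### 6.1 With time perturbation vs. without time perturbation

Without perturbation, workers of equal speed write in cyclic order. The linearized iteration is then $x^{k+1}=x^k+E_i(Bx^{k-\tau}-x^k)$, where $x^k=x^0$ for $k<0$.

**Proposition 1** If $\|H\|>2+\pi n/P$, then $\mathbb Ex^k$ is unbounded under this schedule for almost every $x^0$.

**Proof** Let $\lambda=\|H\|$ and $g(\zeta)=\zeta^\tau(\zeta-1+1/n)$. For $r\ge1$, the continuous argument of $g(re^{\mathrm it})$ increases strictly on $[0,\pi]$ and is at least $Pt$. It therefore equals $\pi$ at a unique $t(r)\le\pi/P$, which depends continuously on $r$.

Along this curve, $|g|\le1/n+\pi/P<(\lambda-1)/n$ at $r=1$, and $|g|\to\infty$ as $r\to\infty$. Hence $g(\zeta)+(\lambda-1)/n$ has a root with $|\zeta|>1$.

Let $a_k$ be the component of $\mathbb Ex^k$ along a top eigenvector of $H$. It satisfies $a_{k+1}=(1-1/n)a_k-(\lambda-1)a_{k-\tau}/n$, so

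$$\sum_{k\ge0}(a_{k+1}-a_k)\zeta^{-k}=\frac{-(\lambda a_0/n)\,\zeta^P}{g(\zeta)+(\lambda-1)/n}.$$

If $a_0\ne0$, this function has a pole outside the unit disc. Thus $a_k$ is unbounded. ∎

Since $\chi>1$ forces $\|H\|>2$, every minimizer covered by Theorem 2(b) is also linearly unstable under the cyclic schedule for large $P$. In this sense, staleness causes the escape, and randomizing the delays protects minimizers.

Consider $H=(1-t)I+t\mathbf 1\mathbf 1^{\mathrm T}$ with $0<t<1$, the hard family of Cheung et al. (2018b). Here $L^2=1+(n-1)t^2$.

For $t=(2n-2)^{-1/2}$, we have $L^2=3/2$ and $\delta\ge1/2$ for every $P$. With time perturbation, $O((n+P)\log((n+P)/\epsilon))$ writes always suffice. Without it, Proposition 1 gives divergence for all $P\ge5\sqrt n$ when $n$ is large.

The same family shows that (22) is sharp. Put $g=(n-1)t$, so that $g^2=(n-1)(L^2-1)$. The eigenvalues of $H$ are $1+g$ and $1-t$, and (12) gives

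$$\operatorname{tr}\varphi(H)\le n-\frac{\tau g(g-1)}{n+\tau+g}.$$

By Theorem 1(b), the minimizer is unstable once $\tau(g^2-g-n)\ge n(n+g)$. If $L^2=o(n)$ and $L^2$ stays above a constant larger than $2$, the stability threshold is therefore

$$P=(1+o(1))\,\frac n{L^2-2}.$$

### 6.2 Folded concave penalized regression

Consider unconstrained SCAD regression with $N$ samples, $h_i=1$, and independent Gaussian design columns normalized to unit length. Fix a support of size $\lfloor\kappa N\rfloor$ independently of the design, where $0<\kappa<1$. Consider a minimizer with this support, whose nonzero coefficients lie strictly inside the flat part of the penalty and whose other coefficients are pinned.

The free part of $H$ is the Gram matrix of the support. Given one column, its squared inner products with the others are independent, have mean $1/N$, and have subexponential norm $O(1/N)$. Bernstein's inequality and a union bound give $L^2\to1+\kappa<2$ in probability. With probability tending to one, the minimizer is thus stable for every $P$.

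On the other hand, $\|H\|\to(1+\sqrt\kappa)^2$ (Geman, 1980). For $\kappa>(\sqrt2-1)^2\approx0.17$, the cyclic schedule is linearly unstable with sufficiently many workers. Time perturbation extends the stable range to all $\kappa<1$. For $\kappa>1$, the Gram matrix is singular.

### 6.3 Number of workers vs. number of active constraints

Let $x^*(\mu)$ be a path of minimizers satisfying Assumptions 1–3, with all blocks scalar and free. Assume that the Hessians of $f$ and of the $r_i$ stay bounded along the path.

Suppose that, as $\mu\to0$, exactly $p$ constraints become active, with $\mu/(b-Ax^*(\mu))_j\to y_j>0$. Suppose also that the other slacks stay bounded away from zero, and that every variable occurs in some active constraint. Choose the $h_i$ so that $H_{ii}=\alpha\in(0,2)$ for all $i$.

**Proposition 2** If $\alpha n>2p$ and

$$P-1\ge\frac{(2-\alpha)(p+\alpha)\,n}{\alpha(\alpha n-2p)},$$

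then $x^*(\mu)$ is unstable for all small $\mu$. In particular, for $\alpha=1$ and $n\ge2p(p+2)$, this holds for each $P\ge p+3$.

**Proof** Let $a_j^{\mathrm T}$ be the rows of $A$. In the original coordinates, $\mu\nabla^2\Phi\to\sum_{j\text{ active}}y_j^2a_ja_j^{\mathrm T}$, and this limit has positive diagonal. Hence $H\to H_0\succeq0$, where $H_0$ has rank at most $p$ and trace $\alpha n$. With $\bar\lambda=\alpha n/p$, concavity and (12) give

$$\operatorname{tr}\varphi(H_0)\le(n-p)\varphi(0)+p\varphi(\bar\lambda)\le n\Big(2-\alpha-\tau\,\frac{2-3\alpha+\alpha\bar\lambda}{\nu+\bar\lambda}\Big).$$

The right side is negative exactly when $\tau\alpha(\alpha n-2p)>(2-\alpha)(p(n-1)+\alpha n)$, which the hypothesis implies. Continuity and Theorem 1(b) complete the proof. ∎

The bound $p+3$ is within one of optimal. Let the active constraints be sums over $p$ disjoint groups of equal size, and let $\alpha=1$. The diagonal of $\varphi(H_0)$ is then constant and tends to $2-(p+P)/(p+1)$ as $n\to\infty$. By Theorem 1(a), $p+1$ workers are stable for large $n$ and small $\mu$.

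## 7 Conclusions

We have determined which nondegenerate local minimizers are stable under exponential time perturbation. With many workers, the threshold is set by the entrywise square of the iteration matrix. Above it, under the hypotheses of Theorem 2(b), ATP does leave strict local minimizers with high probability. Below it, ATP converges locally even where the unperturbed schedule is unstable. With exact line search, the worst-case number of usable workers has order $n/L^2$, and a vanishing barrier can reduce it to about the number of active constraints.

The results are global for unconstrained quadratics and local otherwise. They assume consistent reads, fixed proximal parameters, and a read-to-write time that is entirely exponential. Complexity is counted in writes, so the wall-clock cost of deliberate waiting is a separate matter. The instability in Theorem 1 and Proposition 2 is in mean square for the linearized iteration. Finally, Theorem 2(b) does not say that the iterates go on to reach a better minimizer. Deciding when they do remains open.
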